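# Controllability and Stabilizability of Euler–Poincaré Mechanical Systems with Broken Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Euler–Poincaré systems, of state dimension at least four, whose control forces are those annihilating the Lie algebra of a compact subgroup. Translational forces on $\mathsf G\ltimes V$ with $\mathsf G$ compact are the main case. Without a potential, we prove that accessibility from rest, small-time local controllability at rest, global controllability, and local finite-time stabilizability of rest by continuous periodic feedback are all equivalent to the vanishing of one subalgebra computed from the inertia. When it vanishes, global controllability in arbitrarily short time, with unbounded controls, survives every analytic symmetry-breaking potential. If symmetric products of degree two already span, every steady motion is stabilizable as well. For a rigid body on $\mathsf{SE}(3)$ under gravity, we determine all controllable mass matrices. In particular, a heavy top on a movable base is controllable, with all steady motions stabilizable, exactly when it is not a Hess or Lagrange top. Gravity can create controllability, and we give a controllable body in which it destroys stabilizability by continuous periodic feedback.

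**Key words.** Controllability; stabilization; Euler–Poincaré mechanical systems; broken symmetry; semidirect product; Hess top

**AMS subject classifications.** 70E17, 70H33, 70Q05, 93B05, 93D15

## 1. Introduction

### 1.1. Motivating examples

We want to know which mechanical systems on Lie groups can be steered and stabilized by pushing alone. We are guided by the two systems of Contreras and Ohsawa [7]: an underwater vehicle whose center of mass lies off its center of buoyancy, and a heavy top whose pivot sits on a movable base. Three of their properties matter here:

1. They evolve on $\mathsf{SE}(3)$, and the controls are three forces, with no torque.
2. The unactuated directions form the compact subgroup $\mathsf{SO}(3)$.
3. Gravity destroys the invariance of the Lagrangian.

In [7], kinetic shaping stabilizes one family of steady motions of each system, the top being of Lagrange type. The authors note that no force on the base changes the spin of that top. They ask how controllability relates to stabilizability when the symmetry is broken. We show that the second property makes the two notions equivalent at rest in the absence of a potential, and that the third can separate them.

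### 1.2. Controllability of underactuated systems

Accessibility implies local controllability for systems without drift, but not for mechanical systems: a generic rigid body with one torque is a counterexample [9, 17]. The standard tests [23, 18, 5] therefore require that the "bad" brackets be compensated by shorter ones, and they are only sufficient. Wei, Burkhardt and Burdick [24] studied an aerial manipulator with broken symmetry. Results based on recurrence [19], on Lie extensions [16, 22, 4], or on the tracking of configuration curves [2] do not keep both the state and the control near an equilibrium.

The closest complete result known to us concerns a rigid body with two torques. Crouch [11] found when it is controllable, and under the same condition it is locally controllable [17] and stabilizable [10]. This is the case $\mathsf S=\mathsf{SO}(3)$, $\mathsf G=\mathsf{SO}(2)$ of Theorem 5.1 below. The obstruction that we find generalizes the invariant relations of Hess [13] and Chaplygin [6]; see Jovanović [15] for their geometric form.

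### 1.3. Main results

We associate with the inertia a decreasing chain of subalgebras, and call its last member the *Hess subalgebra* $\mathfrak h$.

- Without a potential, $\mathfrak h=0$ is necessary and sufficient for accessibility from rest, local and global controllability, and stabilizability of rest in small time (Theorem 5.1). The brackets involved may be arbitrarily long.
- With any analytic potential, $\mathfrak h=0$ gives global controllability in small time (Theorem 4.3). If the chain vanishes at its second term, every equilibrium is stabilizable (Theorem 5.4).
- On $\mathsf{SE}(3)$ under gravity, we classify the controllable systems for all mass matrices. Unless the translational block of the inverse mass matrix is scalar, we also decide controllability in small time (Theorem 6.1).
- The extra hypothesis in Theorem 5.4 cannot be dropped (Theorem 6.5).

The new ingredient is a trace identity (Lemma 3.1) that holds at every level of the chain and passes to the nilpotent approximation. Lie extensions [16] and nilpotent approximations [12] are classical tools.

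The global results place no bound on the controls. The feedbacks are local, and come from an existence theorem of Coron [8]. We do not classify stabilizability under gravity when the chain fails to vanish at its second term.

## 2. Controlled Euler–Poincaré Equation with Advected Parameters

### 2.1. Equations of motion

Let $\mathsf S$ be a connected Lie group and $\mathsf G$ a compact subgroup, with Lie algebras $\mathfrak s$ and $\mathfrak g$. The kinetic energy is $\frac12\langle\mathbb G\xi,\xi\rangle$, where $\mathbb G\colon\mathfrak s\to\mathfrak s^*$ is symmetric and positive definite.

The advected parameter $\Gamma$ ranges over a manifold $\mathcal M$ with a transitive analytic right action of $\mathsf S$. In [14, 7], $\mathcal M$ is an orbit in the dual of a representation space. The choice $\mathcal M=\mathsf S$ retains the whole configuration. We assume $\dim\mathcal M+\dim\mathsf S\ge4$.

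An analytic potential $U\colon\mathcal M\to\mathbb R$ gives a force $F$ by $\langle F(\Gamma),\zeta\rangle=-dU(\Gamma\cdot\zeta)$. The control system is

$$
\dot\Gamma=\Gamma\cdot\xi,\qquad \dot\mu=\operatorname{ad}^*_\xi\mu+F(\Gamma)+u,\qquad \xi=\mathbb G^{-1}\mu,\qquad u\in V_1:=\mathfrak g^\circ, \tag{2.1}
$$

where $^\circ$ denotes the annihilator and $\langle\operatorname{ad}^*_\xi\mu,\zeta\rangle=\langle\mu,[\xi,\zeta]\rangle$. For $\mathsf S=\mathsf G\ltimes V$ we have $V_1=V^*$, and (2.1) is the controlled system of [7].

**Example 2.1** (Rigid body under gravity). Let $\mathsf S=\mathsf{SE}(3)$ and $\mathsf G=\mathsf{SO}(3)$. Write $\mu=(\Pi,P)$, $\xi=(\Omega,v)$, and

$$
\mathbb G=\begin{bmatrix}\mathbb I&D\\D^T&\mathbb M\end{bmatrix},\qquad 
\mathbb G^{-1}=\begin{bmatrix}A&B\\B^T&C\end{bmatrix}.
$$

Then $C^{-1}=\mathbb M-D^T\mathbb I^{-1}D$ and $B=-\mathbb I^{-1}DC$. With $\Gamma=R^Te_3$ and $U=r\cdot\Gamma$, the equations are

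$$
\begin{gathered}
\dot\Pi=\Pi\times\Omega+P\times v+\Gamma\times r,\qquad \dot P=P\times\Omega+u,\qquad \dot R=R\hat\Omega,\qquad\dot x=Rv,\\
\Omega=A\Pi+BP,\qquad v=B^T\Pi+CP.
\end{gathered}\tag{2.2}
$$

A net weight can be canceled by the control, so we omit it. Replacing the equations for $(R,x)$ by $\dot\Gamma=\Gamma\times\Omega$ gives the case $\mathcal M=\mathbb S^2$, whose equilibria are the *steady motions*. We write $E_1,E_2,E_3$ for the standard basis of the body frame.

Both motivating examples have $D=ml\hat\chi$ and $r=m\mathrm gl\chi$, with $l\ne0$ and $|\chi|=1$. For the vehicle, $\mathbb I=\operatorname{diag}(I_1,I_2,I_3)$, $\mathbb M=\operatorname{diag}(m_1,m_2,m_3)$ and $\chi=-E_3$. For the top, $\mathbb M=\bar mI$, and we allow any $\mathbb I$ and $\chi$.

### 2.2. Notions of controllability and stabilizability

Consider an analytic system $\dot z=f(z)+\sum_a u_ag_a(z)$ on a connected $n$-manifold. It is *controllable* if any state can be steered to any other. It is *controllable in small time* if this can be done within every prescribed positive time.

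At an equilibrium we absorb the constant control into $f$, so that $f(z_e)=0$. The equilibrium is

- *small-time locally controllable* (STLC) if, for all $T,\eta>0$, any two points of some neighborhood can be joined in time $T$ with $|u|\le\eta$;
- *continuously reachable* if, for every $T>0$, each nearby $z$ is steered to $z_e$ in time $T$ by a control $u_z$ that depends continuously on $z$ in $L^1$, with $\|u_z\|_\infty\to0$ as $z\to z_e$;
- *stabilizable in small time* if, for every $T>0$, some continuous $T$-periodic feedback vanishing at $z_e$ makes $z_e$ Lyapunov stable and brings all nearby states to it within time $T$.

The *rank condition* at $z$ means that the Lie algebra generated by $f$ and the $g_a$ spans the tangent space at $z$. We use the following results.

**(T1)** (Krener; [1, Ch. 8].) Suppose the rank condition holds at $z$. For every $T>0$, the points reachable from $z$ within time $T$ form a set with nonempty interior, and so do the points from which $z$ is reachable. Moreover, there are $n$ constant controls, applied in succession from $z$, whose endpoint has rank $n$ as a function of their durations at some positive durations.

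**(T2)** ([1, Ch. 8].) If the rank condition holds everywhere and the Poisson stable points of $f$ are dense, the system is controllable.

**(T3)** (Nagano; [1, Ch. 5].) The orbits of the fields $f,g_a$ are connected immersed analytic submanifolds, whose tangent spaces are spanned by the generated Lie algebra.

**(T4)** (Coron [8], [9, §11.2].) Suppose that $n\ge4$, that $z_e$ is continuously reachable, and that the ideal generated by the $g_a$ spans the tangent space at $z_e$. Then $z_e$ is stabilizable in small time.

**(T5)** (Sussmann [23]; see [9, §§3.4, 11.2].) Call a bracket *bad* if it contains $f$ an odd number of times and each $g_a$ an even number of times. Assume the rank condition at $z_e$. Suppose that each bad bracket, summed over all permutations of the $g_a$, lies at $z_e$ in the span of shorter brackets. Then $z_e$ is STLC and continuously reachable.

## 3. Invariant Relations

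### 3.1. The Hess subalgebra

Equip $\mathfrak s^*$ with the inner product $(\mu\,|\,\mu')=\langle\mu,\mathbb G^{-1}\mu'\rangle$. Let $Q$ be the symmetric bilinear map with $Q(\mu,\mu)=\operatorname{ad}^*_{\mathbb G^{-1}\mu}\mu$; up to a constant factor it is the symmetric product of [18]. For $\zeta\in\mathfrak s$,

$$
\langle Q(\mu,\mu'),\zeta\rangle=-\tfrac12\big[(\operatorname{ad}^*_\zeta\mu\,|\,\mu')+(\mu\,|\operatorname{ad}^*_\zeta\mu')\big]. \tag{3.1}
$$

Starting from $V_0=0$ and $V_1=\mathfrak g^\circ$, define for $k\ge2$

$$
V_k=V_{k-1}+\sum_{i+j=k,\ i,j\ge1}\operatorname{span}Q(V_i,V_j),
$$

and put $\mathfrak h_k=V_k^\circ$ for $k\ge1$. The union $V_\infty$ of the $V_k$ is the smallest subspace that contains $V_1$ and is closed under $Q$. Its annihilator $\mathfrak h$ is the *Hess subalgebra*.

**Lemma 3.1** (Trace identity). *Each $\mathfrak h_k$ is a subalgebra of $\mathfrak g$. For every orthonormal basis $(e_a)$ of $V_k$,*

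$$
\sum_aQ(e_a,e_a)\in V_k. \tag{3.2}
$$

*Proof.* We have $\mathfrak h_1=\mathfrak g$. Suppose that $\mathfrak h_1,\dots,\mathfrak h_{k-1}$ are subalgebras. For $i<k$, the algebra $\mathfrak h_{k-1}$ lies in $\mathfrak h_i$, so its coadjoint action preserves $V_i$. It therefore acts on the bilinear forms on $V_i\times V_j$ whenever $i+j=k$. By (3.1), $\mathfrak h_k$ is the common stabilizer of the restrictions of $(\cdot\,|\,\cdot)$ to these products. Hence it is a subalgebra.

Now let $\zeta\in\mathfrak h_k$. Then $\operatorname{ad}^*_\zeta$ preserves $V_k$, and (3.1) gives

$$
\Big\langle\sum_aQ(e_a,e_a),\zeta\Big\rangle=-\operatorname{tr}\big(\operatorname{ad}^*_\zeta|_{V_k}\big).
$$

Since $\mathsf G$ is compact, $\operatorname{ad}^*_\zeta$ is skew for a $\mathsf G$-invariant inner product on $\mathfrak s^*$. The trace is therefore zero. ∎

If $F$ annihilates $\mathfrak h$, then the right-hand side of the momentum equation lies in $V_\infty$ whenever $\mu$ does. This gives the following.

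**Proposition 3.2** (Hess relation). *If $dU(\Gamma\cdot\zeta)=0$ for all $\Gamma\in\mathcal M$ and $\zeta\in\mathfrak h$, then $\mathcal M\times V_\infty$ is invariant under (2.1), forward and backward in time, for every control.*

### 3.2. Examples

**Example 3.3** ($\mathsf S=\mathsf{SE}(3)$). By (3.1), $\mathfrak h_2$ consists of the $\zeta$ for which $\hat\zeta$ commutes with $C$. So $\mathfrak h_2=0$ exactly when $C$ has three distinct eigenvalues.

For a unit vector $e$, put

$$
q_e(\Pi,P)=e\cdot(\Pi\times\Omega+P\times v)=e\cdot(\Pi\times A\Pi)+\Pi\cdot[B,\hat e]P+e\cdot(P\times CP).
$$

Call $e$ a *Hess axis* if $q_e$ vanishes on the hyperplane $e\cdot\Pi=0$. In a frame with $e=E_3$, this means

$$
[C,\hat e]=0,\quad A_{11}=A_{22},\quad A_{12}=0,\quad B_{11}=B_{22},\quad B_{12}=-B_{21},\quad B_{13}=B_{23}=0. \tag{3.3}
$$

For such an axis, $\nu=e\cdot\Pi$ satisfies

$$
\dot\nu=\alpha\,\nu+e\cdot(\Gamma\times r),\qquad \alpha=A_{23}\Pi_1-A_{13}\Pi_2+B_{32}P_1-B_{31}P_2. \tag{3.4}
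$$

By (3.1), the linear form $\alpha$ is zero exactly when the kinetic energy is invariant under rotations about $e$.

If $C$ is scalar, then $\mathfrak h=\mathfrak{so}(3)$. Otherwise there is at most one Hess axis up to sign. Then $\mathfrak h=\mathbb Re$ if it exists, and $\mathfrak h=0$ if it does not.

**Example 3.4** (Long chains). On $\mathsf{SE}(n)$, take $\mathbb G^{-1}$ diagonal in the standard basis, with translational block $\operatorname{diag}(1,\dots,1,2)$. For $i<j$, give $E_i\wedge E_j$ the entry $2$ if $i=j-1$ and $1$ otherwise. The description of $\mathfrak h_k$ as a stabilizer gives $\mathfrak h_k=\mathfrak{so}(n-j)$ for $2^j\le k<2^{j+1}$ and $j\le n-1$. Thus $\mathfrak h=0$, but products of degree $2^{n-1}$ are needed.

## 4. Global Controllability

We state the first lemma in a form that also covers the nilpotent approximation of Section 5.

**Lemma 4.1** (Extension of the forces). *Consider a system*

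$$
\dot\Gamma=\Gamma\cdot a(\mu),\qquad\dot\mu=Q(\mu,\mu)+F(\Gamma)+u,
$$

*where $a$ is a linear map into the Lie algebra of the acting group and $Q$ is symmetric and bilinear. Let $V_1\subset\dots\subset V_d$ be subspaces satisfying (3.2) and $V_{k+1}\subset V_k+\operatorname{span}Q(V_k,V_k)$. Suppose $z'$ is reachable from $z$ in time $T$ by a piecewise continuous control in $V_d$. Then, for every $\eta>0$, it is a limit of states reachable from $z$ within time $T+\eta$ by controls in $V_1$.*

*Proof.* Write $z\rightsquigarrow_Tz'$ for the conclusion. By continuous dependence on initial data, these relations compose, and their times add. Also, if $z\rightsquigarrow_{T_n}z_n$ with $T_n\to T$ and $z_n\to z'$, then $z\rightsquigarrow_Tz'$.

Let $\mathcal C$ be the set of $w$ such that $(\Gamma,\mu)\rightsquigarrow_0(\Gamma,\mu+w)$ for every state. It is closed under addition, and large controls of short duration show that it contains $V_1$.

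Suppose $V_k\subset\mathcal C$, and let $w\in V_k$. Shift the momentum by $\lambda w$, apply $u=0$ for time $\lambda^{-2}$, and shift back. In the variables $\tilde\mu=\mu-\lambda w$ and $t'=\lambda^2t$, the middle motion satisfies

$$
d\Gamma/dt'=O(\lambda^{-1}),\qquad d\tilde\mu/dt'=Q(w,w)+O(\lambda^{-1}).
$$

Letting $\lambda\to\infty$ gives $Q(w,w)\in\mathcal C$.

For $w\neq0$, complete $w/|w|$ to an orthonormal basis of $V_k$. By (3.2), $-Q(w,w)$ is a sum of terms $Q(w',w')$ with $w'\in V_k$ and an element of $V_k$. So it also belongs to $\mathcal C$. Polarization gives $V_{k+1}\subset\mathcal C$, and hence $V_d\subset\mathcal C$.

Finally, a trajectory with controls in $V_d$ is a limit of motions that alternate short uncontrolled arcs with shifts in $V_d$. ∎

**Lemma 4.2.** *The ideal generated by the control fields of (2.1) contains the constant fields in $V_\infty$. If $\mathfrak h=0$, it spans the tangent space at every point.*

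*Proof.* Let $f$ be the drift, and let $w,w'$ be constant fields in the momentum directions. Then $[w,[w',f]]=2Q(w,w')$, which proves the first claim. The $\mathcal M$-component of $[w,f]$ is $\Gamma\cdot\mathbb G^{-1}w$, so transitivity proves the second. ∎

**Theorem 4.3** (Controllability in small time). *If $\mathfrak h=0$, then (2.1) is controllable in small time for every potential $U$.*

*Proof.* Fix states $z,z'$ and $T>0$. By Lemma 4.2 and (T1), $z'$ is reachable within time $T/2$ from all points of some open set. With controls in all of $\mathfrak s^*$, one can enter that set from $z$ in time $T/4$. By Lemmas 3.1 and 4.1, one can enter it within time $T/2$ with controls in $V_1$. ∎

## 5. Local Controllability and Stabilization

### 5.1. Unbroken symmetry

The controls above are large, so they say nothing about stability. For that we apply Lemma 4.1 to a nilpotent approximation.

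**Theorem 5.1** (Equivalence of controllability and stabilizability). *Let $\mathcal M=\mathsf S$ and $U=0$, and let $z_e$ be a rest state. The following are equivalent:*

1. *$\mathfrak h=0$.*
2. *The set reachable from $z_e$ has nonempty interior.*
3. *The system is controllable.*
4. *The system is controllable in small time.*
5. *$z_e$ is STLC.*
6. *$z_e$ is stabilizable in small time.*

*Proof.* If $\mathfrak h\ne0$, then by Proposition 3.2 no trajectory enters or leaves the proper submanifold $\mathsf S\times V_\infty$. This rules out 2–6.

Assume $\mathfrak h=0$. Theorem 4.3 gives 2–4, so it remains to prove 5 and 6. By left invariance, we may take $z_e$ at the identity.

*Step 1: Rescaling.* Let $Y_k$ be the orthogonal complement of $V_{k-1}$ in $V_k$, so that $\mathfrak s^*=\bigoplus Y_k$. Let $\mathfrak e_k\subset\mathfrak s$ be spanned by the iterated brackets of elements

$$
\xi_1\in\mathbb G^{-1}V_{i_1},\ \dots,\ \xi_p\in\mathbb G^{-1}V_{i_p},\qquad p\ge1,\quad i_1+\dots+i_p\le k .
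$$

Then $[\mathfrak e_i,\mathfrak e_j]\subset\mathfrak e_{i+j}$, and $\mathfrak e_k=\mathfrak s$ for large $k$. With $\mathfrak e_0=0$, choose $Z_k$ so that $\mathfrak e_k=\mathfrak e_{k-1}\oplus Z_k$. Let $\Delta_\varepsilon$ and $\delta_\varepsilon$ act as multiplication by $\varepsilon^k$ on $Y_k$ and $Z_k$, respectively.

The substitution $s=\exp(\delta_\varepsilon q)$, $\mu=\Delta_\varepsilon y$, $u=\varepsilon\bar u$ turns (2.1) into

$$
\dot q=\psi(\operatorname{ad}^\varepsilon_q)\,a_\varepsilon(y),\qquad \dot y=Q_\varepsilon(y,y)+\bar u,\qquad \psi(x)=\frac{x}{1-e^{-x}}, \tag{5.1}
$$

where

$$
\operatorname{ad}^\varepsilon_q=\delta_\varepsilon^{-1}\operatorname{ad}_{\delta_\varepsilon q}\delta_\varepsilon,\qquad a_\varepsilon=\delta_\varepsilon^{-1}\mathbb G^{-1}\Delta_\varepsilon,\qquad Q_\varepsilon(y,y')=\Delta_\varepsilon^{-1}Q(\Delta_\varepsilon y,\Delta_\varepsilon y').
$$

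These three maps are polynomial in $\varepsilon$, because of the inclusions

$$
[\mathfrak e_i,\mathfrak e_j]\subset\mathfrak e_{i+j},\qquad \mathbb G^{-1}V_k\subset\mathfrak e_k,\qquad Q(V_i,V_j)\subset V_{i+j}.
$$

The map $\operatorname{ad}^0_q$ is nilpotent. So, on bounded sets of $(q,y)$, (5.1) is analytic in $(q,y,\varepsilon)$ for $\varepsilon$ near $0$.

*Step 2: The limit system is controllable.* At $\varepsilon=0$, the bracket $\operatorname{ad}^0$ defines a graded nilpotent Lie algebra $\mathfrak n$. The variable $q$ is the exponential coordinate on its simply connected group, and it moves with left-trivialized velocity $a_0(y)$.

Modulo $\mathfrak e_{k-1}$, the space $\mathfrak e_k$ is spanned by brackets of elements $\mathbb G^{-1}y_j$ with $y_j\in Y_{i_j}$ and $\sum i_j=k$. The $Z_k$-component of such a bracket is the corresponding bracket of the $a_0(y_j)$ in $\mathfrak n$. Hence the image of $a_0$ generates $\mathfrak n$.

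On $Y_i\times Y_j$, the map $Q_0$ is the $Y_{i+j}$-component of $Q$. Hence, for $k\ge2$, $Y_k$ is spanned by the $Q_0(Y_i,Y_j)$ with $i+j=k$.

Let $(e_a)$ be an orthonormal basis of $Y_i$. Subtracting (3.2) for $V_{i-1}$ from (3.2) for $V_i$ shows that $\sum_aQ(e_a,e_a)\in V_i$. This vector has no component in $Y_{2i}$, so

$$
\sum_aQ_0(e_a,e_a)=0 .
$$

Summing over $i\le k$ shows that $Q_0$ also satisfies (3.2), since that sum does not depend on the orthonormal basis.

Lemma 4.1 therefore applies to the limit system. With controls in all of $\mathfrak s^*$, that system has dense reachable sets by Chow's theorem. So it has dense reachable sets with controls in $V_1$.

As in Lemma 4.2, its Lie algebra contains all constant momentum fields. It also contains fields that project to the left-invariant fields $a_0(w)$. The rank condition thus holds everywhere, and (T1) turns density into controllability.

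*Step 3: A regular loop.* Let $n=2\dim\mathsf S$. For the limit system, start at $0$ and apply the $n$ constant controls of (T1), with durations $\theta$ near a point $\theta_0$ of full rank. Continue with a fixed control that steers the endpoint for $\theta_0$ back to $0$. Then apply the zero control until a fixed time $T$. Call the resulting control $\bar u_\theta$.

The origin is an equilibrium for the zero control, so varying the length of the last arc has no first-order effect. The state at time $T$ therefore has an invertible derivative in $\theta$ at $\theta_0$. The symmetry $(t,y,\bar u)\mapsto(t/c,cy,c^2\bar u)$ allows $T$ to be any prescribed positive number.

*Step 4: Return to the original system.* Let $\Phi(z,\theta,\varepsilon)$ be the state at time $T$ of (5.1), with initial state $z$ and control $\bar u_\theta$. It is smooth near $(0,\theta_0,0)$. By the implicit function theorem, $\Phi(z,\theta,\varepsilon)=z'$ has a smooth solution $\theta(z,z',\varepsilon)$ for all small $z,z',\varepsilon$.

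For each small $\varepsilon>0$, any two points of some neighborhood of $z_e$ are thus joined in time $T$ by a control of size $O(\varepsilon)$. This proves 5.

Let $\mathcal D_\varepsilon=(\delta_\varepsilon,\Delta_\varepsilon)$. For $b=(\log s,\mu)$, put $\|b\|=\sum_k|b_k|^{1/k}$, where $b_k$ is the component in $Z_k\times Y_k$. For small $b\ne0$ set

$$
\varepsilon=\Lambda\|b\|,\qquad z=\mathcal D_\varepsilon^{-1}b,\qquad u_b=\varepsilon\,\bar u_{\theta(z,0,\varepsilon)},
$$

and set $u_0=0$. Since $\|z\|=1/\Lambda$, this is well defined for a large fixed $\Lambda$. The control $u_b$ steers $b$ to $0$, is continuous in $b$ with values in $L^1$, and is $O(\|b\|)$ in $L^\infty$.

So $z_e$ is continuously reachable, and Lemma 4.2 and (T4) give 6. ∎

**Remark 5.2.** If $\mathfrak g\ne0$, the feedback must depend on time. The right-hand side of (2.1) never takes a value $(0,w)$ with $w\notin V_1$, so Brockett's necessary condition [9, §11.1] fails.

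**Remark 5.3.** The theorem applies to the systems of Example 3.4. No test involving brackets of length bounded independently of $n$ could cover them all.

### 5.2. Broken symmetry

**Theorem 5.4** (Stabilization of all equilibria). *Suppose $\mathfrak h_2=0$. Then, for every $\mathcal M$ and $U$, every equilibrium of (2.1) is STLC and stabilizable in small time.*

*Proof.* Take the control fields $g_a$ to be an orthonormal basis of $V_1$. We have $[g_a,[f,g_b]]=-2Q(g_a,g_b)$ and $V_2=\mathfrak s^*$. So the brackets of length at most three give all constant momentum fields, and those of length at most four span the tangent space.

A bad bracket has odd length, and we check the condition of (T5) in each case.

- For length one, $f$ vanishes at the equilibrium.
- For length three, the permuted sum is a multiple of $\sum_aQ(g_a,g_a)$, which lies in $V_1$ by (3.2).
- For length at least five, the shorter brackets span everything.

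Thus (T5) applies, and Lemma 4.2 and (T4) finish the proof. ∎

## 6. Rigid Body under Gravity

### 6.1. Classification of controllable systems

When $\mathfrak h\ne0$, the potential may break the Hess relation. On $\mathsf{SE}(3)$ we can say exactly when this restores controllability.

**Theorem 6.1** (Controllability under gravity). *Consider (2.2) on $\mathsf{SE}(3)\times\mathbb R^6$, with any positive-definite $\mathbb G$ and any $r\in\mathbb R^3$.*

*(a) The system fails to be controllable if and only if one of the following holds:*

- *(H) There is a Hess axis $e$ with $r\times e=0$.*
- *(I) $C$ is scalar and $r\times BP=0$ for all $P$.*

*(b) Suppose $C$ is not scalar. The system is controllable in small time if and only if either it has no Hess axis, or its Hess axis $e$ satisfies $r\times e\ne0$ and the kinetic energy is not invariant under rotations about $e$.*

*Proof.* (a) Under (H), the set $\{e\cdot\Pi=0\}$ is invariant by (3.4). Under (I), the set $\{\Pi=0,\ \Gamma\times r=0\}$ is invariant.

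If neither holds, the rank condition is satisfied everywhere. This follows from Lemma 4.2 when $\mathfrak h=0$, and from Lemmas A.1 and A.2 in the other two cases of Example 3.3.

First discard $x$. The drift preserves the product of Haar and Lebesgue measure in $(R,\Pi,P)$. It also preserves the energy, whose sublevel sets are compact. By Poincaré recurrence and (T2), this reduced system is controllable.

Fix a reduced state $z_*$ with $\Pi=P=0$. Let $\mathcal T$ be the set of displacements of $x$ produced by motions from $z_*$ to itself. It is closed under addition. It is also symmetric, because reversing time and the signs of the momenta preserves (2.2).

By (T1), the set reachable from $(z_*,0)$ contains a set $\{z_1\}\times O$ with $O\subset\mathbb R^3$ open. Steering $z_1$ to $z_*$ shows that $\mathcal T$ has nonempty interior. Hence $\mathcal T=\mathbb R^3$, and the full system is controllable.

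(b) If there is no Hess axis, apply Theorem 4.3. Let $e$ be a Hess axis. If $r\times e=0$, apply (a). If $\alpha=0$, then (3.4) gives $|\dot\nu|\le|r|$, which excludes controllability in small time.

Suppose finally that $r\times e\ne0$ and $\alpha\ne0$. By Lemma 4.1, for approximate controllability in small time we may use controls in $V_\infty$. The component $w$ of the momentum in $V_\infty$ can then be prescribed freely.

Holding $w=\lambda w_0$ for time $t/\lambda$ and letting $\lambda\to\infty$ produces, in vanishing time, the flow of the field $X_{w_0}$ defined in Appendix A. By Lemma A.1, products of these flows move the configuration arbitrarily and multiply $\nu$ by any positive number.

To approach a target with $\nu=\nu_1\ne0$, proceed as follows.

1. Make $|\nu|$ very small, and move to an attitude where $e\cdot(\Gamma\times r)$ has the sign of $\nu_1$.
2. Wait a short time with $w=0$, so that $\nu$ acquires that sign.
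3. Rescale $\nu$ to $\nu_1$, and adjust the configuration and $w$.

The set reachable within any positive time is therefore dense. Then (T1) gives exact controllability, as in Theorem 4.3. ∎

**Example 6.2** (Gravity creates controllability). Let $B=0$, $C=\operatorname{diag}(1,1,2)$, and $A=I+a(E_1E_3^T+E_3E_1^T)$ with $|a|<1$. Then $E_3$ is a Hess axis, so the body is not controllable when $r=0$. For $r=\varrho E_1$, with $\varrho\ne0$ however small, it is controllable. It is controllable in small time exactly when $a\neq0$.

### 6.2. Heavy top on a movable base

Call the top a *Hess top* if the quadratic form $\mathbb I^{-1}$ is a multiple of the Euclidean one on $\chi^\perp$. Lagrange tops are a special case.

**Proposition 6.3** (Heavy top on a movable base). *The following are equivalent:*

1. *The top is not a Hess top.*
2. *The system is controllable.*
3. *The system is controllable in small time.*
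4. *Every steady motion is STLC and stabilizable in small time.*

*Proof.* We have $C^{-1}=\bar mI-m^2l^2\hat\chi^T\mathbb I^{-1}\hat\chi$. Its eigenvalue along $\chi$ is $\bar m$, and those on $\chi^\perp$ are smaller. The latter coincide exactly for Hess tops. For any other top, $\mathfrak h_2=0$, and Theorems 4.3 and 5.4 apply.

Put $L=\mathbb I\Omega$, so that $\chi\cdot\Pi=\chi\cdot L$. The terms containing $v$ cancel in the derivative of this quantity, leaving

$$
\frac{d}{dt}(\chi\cdot L)=\chi\cdot(L\times\mathbb I^{-1}L). \tag{6.1}
$$

For a Hess top, the right-hand side vanishes when $\chi\cdot L=0$. That set is therefore invariant in both time directions. It contains the upright rest state, so 2–4 fail. ∎

For example, if $\chi=E_3$ is a principal axis and $I_1\ne I_2$, the upright top can be stabilized at any prescribed spin rate. Taking $\mathcal M=\mathsf{SE}(3)$ in Theorem 5.4, it can also be stabilized at rest with a prescribed heading and base position.

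With the base acceleration as input, the attitude obeys the equations of a dipole in an electric field, whose controllability was studied by Pozzoli [21]. Theorem 3 in the arXiv version of that paper makes no exception for Hess's case, and (6.1) shows that one is needed.

### 6.3. Underwater vehicle

**Proposition 6.4** (Underwater vehicle). *The vehicle of Example 2.1 is controllable if and only if $(I_1,m_1)\ne(I_2,m_2)$. If the numbers*

$$
m_1-\frac{m^2l^2}{I_2},\qquad m_2-\frac{m^2l^2}{I_1},\qquad m_3
$$

*are distinct, then it is controllable in small time, and every steady motion is STLC and stabilizable in small time.*

*Proof.* These numbers are the diagonal entries of the diagonal matrix $C^{-1}$, so the second claim follows from Theorems 4.3 and 5.4.

The only nonzero entries of $B$ are $B_{12}=-mlC_{22}/I_1$ and $B_{21}=mlC_{11}/I_2$. Thus $B$ has rank two, and (I) fails. Condition (H) says that $E_3$ is a Hess axis. By (3.3), this forces $I_1=I_2$ and then $m_1=m_2$. Conversely, these equalities make the kinetic energy invariant under rotations about $E_3$. ∎

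### 6.4. Controllability without stabilizability

The next result shows that the equivalence in Theorem 5.1 can fail when the symmetry is broken. The mechanism is a quadratic drift of the kind studied by Beauchard and Marbach [3].

**Theorem 6.5** (Gravity destroys stabilizability). *Consider (2.2) with*

$$
A=I,\qquad B=(E_1+E_2)E_3^T,\qquad C=\operatorname{diag}(2,2,3),\qquad r=\varrho E_1 .
$$

*(a) The system is controllable in small time for every $\varrho\ge0$. For $\varrho=0$, every rest state is stabilizable in small time.*

*(b) Let $\varrho>0$. There are $\eta>0$ and a neighborhood $\mathcal N$ of the rest state $\Pi=P=0$, $\Gamma=E_1$ with the following property. From some initial states arbitrarily close to it, every motion with $|u|\le\eta$ leaves $\mathcal N$. Hence no continuous feedback, autonomous or periodic in time, makes this state a Lyapunov stable equilibrium.*

*Proof.* The matrix $\mathbb G^{-1}$ is positive definite, since $C-B^TB=\operatorname{diag}(2,2,1)$. The only possible Hess axis is $E_3$, and $B_{13}\ne0$ violates (3.3). So $\mathfrak h=0$, and Theorems 4.3 and 5.1 give (a).

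For (b), rescale time so that $\varrho=1$. Put $\theta=\Gamma_3$, $p=(P_1,P_2)$, and $\zeta=(\Pi_1,\Pi_2,\Pi_3,\Gamma_2,\theta)$. Then $\Gamma_1=1+O(|\zeta|^2)$ and

$$
\dot\zeta=f(\zeta,p)+P_3\,g(\zeta,p),
$$

where

$$
f=\begin{pmatrix}(\Pi_1+\Pi_2)P_2\\ \theta-(\Pi_1+\Pi_2)P_1\\-\Gamma_2\\ \theta\Pi_1-\Gamma_1\Pi_3\\ \Gamma_1\Pi_2-\Gamma_2\Pi_1\end{pmatrix},\qquad
g=\begin{pmatrix}P_2-\Pi_3\\ \Pi_3-P_1\\ \Pi_1-\Pi_2\\ \theta\\ \Gamma_1-\Gamma_2\end{pmatrix}.
$$

For small $p$, the field $g$ is transverse to $\{\theta=0\}$ near the origin. Let $\pi_1,\pi_3,\gamma$ be its first integrals that equal $\Pi_1,\Pi_3,\Gamma_2$ on $\{\theta=0\}$. They depend smoothly on $(\zeta,p)$, and their time derivatives do not contain the term $P_3g$.

At $p=0$,

$$
\pi_1=\Pi_1+O(|\zeta|^2),\quad \pi_3=\Pi_3-(\Pi_1-\Pi_2)\theta+O(|\zeta|^3),\quad \gamma=\Gamma_2-\tfrac12\theta^2+O(|\zeta|^3).
$$

The third and fourth components of $g(0,p)$ vanish. So the linear parts of $\pi_3$ and $\gamma$ in $\zeta$ do not depend on $p$. The third and fourth components of $f$ do not depend on $p$ either.

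Set $y_\pm=\pi_3\mp\gamma$, and suppose $|\zeta|,|P|,|u|\le\eta$. Then $\dot p=O(\eta)$, and differentiation gives

$$
\begin{aligned}
\dot y_+&=y_++\tfrac12\theta^2+\Pi_2^2-\Pi_1\Pi_2+O(\eta|\zeta|^2),\\
\dot y_-&=-y_-+O(|\zeta|^2),\qquad\qquad \dot\pi_1=O(\eta|\zeta|).
\end{aligned}
$$

Hence the function $\mathcal E=y_+-\pi_1^2-y_-^2$ satisfies

$$
\dot{\mathcal E}=\mathcal E+\tfrac12\theta^2+\Pi_1^2-\Pi_1\Pi_2+\Pi_2^2+3y_-^2+O(\eta|\zeta|^2).
$$

The displayed quadratic form is at least $\frac12(\theta^2+\Pi_1^2+\Pi_2^2+y_-^2)$. Moreover, $(\mathcal E,\theta,\Pi_1,\Pi_2,y_-)$ are local coordinates for $\zeta$, uniformly in small $p$, and they vanish at $\zeta=0$. For small $\eta$ we obtain

$$
\dot{\mathcal E}\ge\mathcal E-O(\eta)\,\mathcal E^2\ge\tfrac12\mathcal E\qquad\text{whenever }\mathcal E>0 .
$$

There are states with $\mathcal E>0$ arbitrarily close to the equilibrium. From such a state, $\mathcal E$ grows exponentially until the motion leaves $\mathcal N=\{|\zeta|,|P|<\eta\}$.

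Finally, a continuous autonomous or periodic feedback that preserves the equilibrium must vanish there. It therefore satisfies $|u|\le\eta$ nearby, and the equilibrium is unstable. ∎

## Appendix A. Lemmas on Invariant Manifolds

By (T3), the rank condition for (2.2) holds everywhere once every orbit is open. Write the momentum as a sum of $w\in V_\infty$ and a vector with $P=0$ and $\Pi\in\mathfrak h$. By Lemma 4.2, each orbit has the form $N\times V_\infty$, with $N\subset\mathsf{SE}(3)\times\mathfrak h$.

Since $Q(w,w)\in V_\infty$, the components of the drift along $\mathsf{SE}(3)\times\mathfrak h$ have the form $f_0+X_w$, with $X_w$ linear in $w$. So $f_0$ and all $X_w$ are tangent to $N$.

Each $X_w$ is the sum of the left-invariant field $\mathbb G^{-1}w$ and a linear field on $\mathfrak h$. These fields generate a Lie algebra $\mathfrak l\subset\mathfrak{se}(3)\oplus\mathfrak{gl}(\mathfrak h)$. If $\mathfrak l$ contains $\mathfrak{se}(3)\oplus0$, then $N=\mathsf{SE}(3)\times N'$ for some $N'\subset\mathfrak h$.

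We also use the following fact.

**(∗)** *A subalgebra of $\mathfrak{se}(3)$ whose projection to $\mathfrak{so}(3)$ has dimension at least two is either $\mathfrak{se}(3)$ or of the form $\{(\Omega,\Omega\times d)\}$.*

Indeed, the projection is then onto, so the intersection with the translations is rotation invariant. If that intersection is zero, the subalgebra is the graph of a cocycle, which is a coboundary.

**Lemma A.1.** *Suppose $C$ is not scalar and $e$ is a Hess axis. Then $\mathfrak l$ contains $\mathfrak{se}(3)\oplus0$, and it also contains $\nu\,\partial_\nu$ if $\alpha\ne0$. If $r\times e\ne0$, every orbit is open.*

*Proof.* The space $\mathbb G^{-1}V_\infty$ has dimension five, so it generates $\mathfrak{se}(3)$ by (∗). The second summand is abelian and $\mathfrak{se}(3)$ is perfect, so $[\mathfrak l,\mathfrak l]=\mathfrak{se}(3)\oplus0$. The linear part of $X_w$ is $\alpha(w)\nu\,\partial_\nu$, which gives the claim about $\nu\,\partial_\nu$.

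The $\nu$-component of $f_0$ is $e\cdot(\Gamma\times r)$. If $r\times e\neq0$, it is nonzero for some $\Gamma$, so $N'$ is not a point. ∎

**Lemma A.2.** *Suppose $C=cI$, and neither (H) nor (I) holds. Then every orbit is open.*

*Proof.* Here $V_\infty=V_1$, $r\ne0$ and $B\ne0$. The two kinds of fields are

$$
\begin{aligned}
X_P&:\ (\Omega,v)=(BP,cP),&&\dot\Pi=L_P\Pi:=\Pi\times BP+P\times B^T\Pi,\\
f_0&:\ (\Omega,v)=(A\Pi,B^T\Pi),&&\dot\Pi=\Pi\times A\Pi+\Gamma\times r .
\end{aligned}
$$

*Case 1: $\operatorname{rank}B\ge2$.* The translational parts $cP$ span $\mathbb R^3$, so $\mathfrak l$ projects onto $\mathfrak{se}(3)$ by (∗). Let $\mathfrak a\subset\mathfrak{gl}(3)$ be its other projection. We claim that $\mathfrak l\supset\mathfrak{se}(3)\oplus0$.

Suppose not. Then $\mathfrak l\cap\mathfrak{se}(3)$ is a proper ideal of $\mathfrak{se}(3)$, so $\mathfrak{so}(3)$ is a quotient of $\mathfrak a$. By Levi's theorem, $\mathfrak a$ contains the orthogonal algebra of some inner product.

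Under that algebra, $\mathfrak{gl}(3)$ splits into three inequivalent irreducible modules: the skew, the traceless symmetric, and the scalar matrices. The algebra $\mathfrak a$ cannot contain $\mathfrak{sl}(3)$, because it has $\mathfrak{so}(3)$ as a quotient. So it is conformal for that inner product.

Thus there are a positive-definite $H$ and a vector $\lambda$ with $H\zeta\cdot L_P^T\zeta=(\lambda\cdot P)\,\zeta\cdot H\zeta$ for all $P,\zeta$. Since $L_P^T\zeta=BP\times\zeta+B(\zeta\times P)$, this reads

$$
B^T(\zeta\times H\zeta)+(B^TH\zeta)\times\zeta=(\zeta\cdot H\zeta)\,\lambda. \tag{A.1}
$$

Choose the frame so that $H=\operatorname{diag}(h_1,h_2,h_3)$. Taking $\zeta=E_i$ gives $B^TE_i\times E_i=\lambda$ for each $i$. Hence $\lambda=0$ and $B=\operatorname{diag}(b_1,b_2,b_3)$. Order the axes so that $b_1\le b_2\le b_3$. The second component of (A.1) gives

$$
h_1(b_2-b_1)+h_3(b_3-b_2)=0 .
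$$

So $B$ is scalar and every $L_P$ vanishes. This contradicts $\mathfrak a\ne0$ and proves the claim.

Now $N=\mathsf{SE}(3)\times N'$. Varying $\Gamma$ in $f_0$ shows that $r^\perp$ is tangent to $N'$. If $N'$ is not open, it is therefore an open piece of a plane $r\cdot\Pi=\text{const}$. With $e=r/|r|$, the polynomial $q_e(\Pi,P)$ then vanishes on this plane for all $P$. Taking its terms of highest degree along the plane shows that $e$ is a Hess axis, which is (H).

*Case 2: $B=bn^T$, with $|n|=1$ and $b\times r\ne0$.* Here $L_P\Pi=(n\cdot P)\,\Pi\times b+(b\cdot\Pi)\,P\times n$. Let $N_0$ be the projection of $N$ to the variables $(R,\Pi)$. It is an orbit of the projected fields.

We first show that $b\cdot\Pi$ does not vanish identically on $N_0$. If it did, differentiation along $f_0$ would give

$$
b\cdot(\Pi\times A\Pi)+\Gamma\cdot(r\times b)=0\quad\text{on }N_0 .
$$

The flow of $X_n$ rotates $\Pi$ and $\Gamma$ about $b$. A half turn preserves the first term and reverses the second, so both vanish. Using all rotation angles gives $\Gamma\parallel b$ on $N_0$.

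Differentiating this along $f_0$ gives $A\Pi\parallel b$. Then $\Pi\cdot A\Pi=0$, so $\Pi=0$ on $N_0$. But the $\Pi$-component of $f_0$ is then $\Gamma\times r\ne0$, a contradiction.

By analyticity, $b\cdot\Pi\ne0$ on a dense subset of $N_0$. The fields $X_P$ with $P\perp n$ therefore show that all constant $\Pi$-directions in $n^\perp$ are tangent to $N_0$. Their brackets with $f_0$ project to the left-invariant fields in $A(n^\perp)$, which generate $\mathfrak{so}(3)$. So either $N_0$ is open, or it is locally a graph $n\cdot\Pi=\varphi(R)$.

Suppose it is a graph. Tangency of $X_n$ gives $n\cdot(\Pi\times b)=d\varphi(b)$, with $d\varphi$ left trivialized. Varying $\Pi$ along $n^\perp$ gives $b\parallel n$ and $d\varphi(n)=0$.

Write $\Pi=\varphi n+\omega$ with $\omega\perp n$. The terms of degree one and zero in $\omega$ in the tangency condition for $f_0$ are

$$
d\varphi(A\omega)=\varphi\;n\cdot(\omega\times An),\qquad n\cdot(\Gamma\times r)=\varphi\,d\varphi(An).
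$$

Since $A(n^\perp)\oplus\mathbb Rn=\mathbb R^3$, we get $d\varphi=\varphi\beta$ for a left-invariant one-form $\beta$. If $\varphi\ne0$ somewhere, then $\beta$ is closed, and hence zero because $\mathfrak{so}(3)$ is perfect. In either case $d\varphi=0$. So $n\cdot(\Gamma\times r)=0$ for an open set of $\Gamma$, which contradicts $b\times r\ne0$.

Thus every projected orbit is open, and $N_0=\mathsf{SO}(3)\times\mathbb R^3$ by connectedness. At $\Pi=0$, the flows of the $X_P$ with $P\perp n$ translate $x$ by $R\,n^\perp$. Translations permute the orbits, so these translations preserve $N$, for every $R$. They generate all translations, and $N$ is the whole space. ∎

## References

[1] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[2] M. Barbero-Liñán and M. Sigalotti, New high order sufficient conditions for configuration tracking, arXiv:1501.04026.

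[3] K. Beauchard and F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input systems, *J. Differential Equations* 264 (2018).

[4] K. Beauchard and E. Pozzoli, Small-time controllability of affine systems and quadratic Lie brackets, arXiv:2611.02293.

[5] F. Bullo, N. E. Leonard, and A. D. Lewis, Controllability and motion algorithms for underactuated Lagrangian systems on Lie groups, *IEEE Trans. Automat. Control* 45 (2000).

[6] S. A. Chaplygin, On some cases of the motion of a rigid body in a fluid, *Mat. Sb.* 20 (1897).

[7] C. Contreras and T. Ohsawa, Controlled Lagrangians and stabilization of Euler–Poincaré mechanical systems with broken symmetry I: Kinetic shaping, arXiv:2003.10584.

[8] J.-M. Coron, On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law, *SIAM J. Control Optim.* 33 (1995).

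[9] J.-M. Coron, *Control and Nonlinearity*, AMS, 2007.

[10] J.-M. Coron and E.-Y. Keraï, Explicit feedbacks stabilizing the attitude of a rigid spacecraft with two control torques, *Automatica* 32 (1996).

[11] P. E. Crouch, Spacecraft attitude control and stabilization: Applications of geometric control theory to rigid body models, *IEEE Trans. Automat. Control* 29 (1984).

[12] H. Hermes, Nilpotent and high-order approximations of vector field systems, *SIAM Rev.* 33 (1991).

[13] W. Hess, Über die Euler'schen Bewegungsgleichungen und über eine neue particuläre Lösung des Problems der Bewegung eines starren Körpers um einen festen Punkt, *Math. Ann.* 37 (1890).

[14] D. D. Holm, J. E. Marsden, and T. S. Ratiu, The Euler–Poincaré equations and semidirect products with applications to continuum theories, *Adv. Math.* 137 (1998).

[15] B. Jovanović, Partial reductions of Hamiltonian flows and Hess–Appel'rot systems on SO(n), *Nonlinearity* 20 (2007).

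[16] V. Jurdjevic and I. Kupka, Polynomial control systems, *Math. Ann.* 272 (1985).

[17] E.-Y. Keraï, Analysis of small time local controllability of the rigid body model, in *Proc. IFAC Conference on System Structure and Control*, 1995.

[18] A. D. Lewis and R. M. Murray, Configuration controllability of simple mechanical control systems, *SIAM J. Control Optim.* 35 (1997).

[19] V. Manikonda and P. S. Krishnaprasad, Controllability of a class of underactuated mechanical systems with symmetry, *Automatica* 38 (2002).

[21] E. Pozzoli, Classical and quantum controllability of a rotating asymmetric molecule, arXiv:2108.01943.

[22] A. V. Sarychev, Global controllability of multidimensional rigid body by few torques, arXiv:0912.2900.

[23] H. J. Sussmann, A general theorem on local controllability, *SIAM J. Control Optim.* 25 (1987).

[24] S. X. Wei, M. R. Burkhardt, and J. Burdick, Nonlinear controllability assessment of aerial manipulator systems using Lagrangian reduction, *IFAC-PapersOnLine* 54 (2021).
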